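# Convergence Guarantees for RMSProp and Adam without a Growth Condition on Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing analyses of RMSProp and Adam under generalized smoothness require the curvature to grow less than quadratically with the gradient. We show that coordinate-wise smoothness needs no growth restriction at all. It is enough that the *clipped* gradient is Lipschitz, so a partial derivative may vary arbitrarily wherever it is large. Under affine noise variance, Adam with a batch size independent of $\epsilon$ then finds an $\epsilon$-stationary point with $\mathcal O(\Delta L\sigma^2\epsilon^{-4})$ stochastic gradients. This is the complexity of SGD on $L$-smooth objectives with bounded variance. The size of the gradients enters only logarithmically, in a lower-order term, and disappears if extreme gradients are clipped. No descent inequality holds along the iterates, so the proof follows a nearby shadow sequence that never climbs a steep direction. We then classify all pairs of coordinate-wise growth conditions on curvature and noise. Either Adam achieves the complexity above, or no stochastic gradient algorithm has any finite complexity. For growth exponents $p$ of the curvature and $q$ of the variance, the first case occurs exactly when $\min\{p,q\}\le 2$.

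## 1 Introduction

RMSProp (Hinton et al., 2012) and Adam (Kingma & Ba, 2015) are standard tools for training neural networks. Their classical analyses assume a Lipschitz gradient and bounded noise. The losses on which they are used generally have neither property.

A long line of work therefore lets the curvature and the noise grow with the gradient. Zhang et al. (2025) prove an $\mathcal O(\epsilon^{-4})$ bound when, in each coordinate, the curvature and the standard deviation of the noise grow at most linearly with the partial derivative. Other analyses allow the curvature to grow faster, but they stop below quadratic growth (Table 1). They bound the gradient by the function value and control the function value by a descent inequality, and both steps fail beyond quadratic growth. It has remained unclear which restrictions belong to the problem and which belong to the proofs.

We settle this question for coordinate-wise conditions. Theorem 1 shows that, under affine noise variance, Adam needs smoothness only where a partial derivative is close to zero. Theorem 2 determines every pair of growth conditions under which stationary points can be found. Whenever some algorithm can find them, Adam does so with $\mathcal O(\epsilon^{-4})$ samples. The leading constant depends on the growth conditions only through their values at zero gradient.

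### 1.1 Related work

#### 1.1.1 Relaxed Assumptions

**Affine Noise Variance:** For $L$-smooth objectives with initial gap $\Delta$ and noise variance $\sigma^2$, SGD needs $\mathcal O(\Delta L\sigma^2\epsilon^{-4})$ samples (Ghadimi & Lan, 2013). Arjevani et al. (2023) prove a matching lower bound for all randomized algorithms in sufficiently high dimension. Variance that grows affinely with the squared gradient was treated for SGD by Bottou et al. (2018), for AdaGrad-Norm by Faw et al. (2022), and for Adam by Wang et al. (2023).

**Generalized Smoothness:** Zhang et al. (2020) introduced the condition $\|\nabla^2f\|\le L_0+L_1\|\nabla f\|^p$ with $p=1$, and Crawshaw et al. (2022) introduced its coordinate-wise form. Liang & Luo (2026) determine the stochastic complexity for $p=1$. Li et al. (2023a) cover $p<2$ and show that gradient descent can be exponentially slow at $p=2$. Tyurin (2025) treats faster growth with exact gradients, using a bound on the gradient in the non-convex case. Another approach imposes smoothness after a nonlinear transformation of the gradient (Maddison et al., 2021; Oikonomidis et al., 2025a,b). Our assumption belongs to this family.

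#### 1.1.2 Adaptive Optimizers

Table 1 lists the analyses of Adam closest to ours. To our knowledge, no earlier analysis covers super-quadratic growth without polynomial dependence on a bound on the gradient.

| Work | Smoothness | Noise | Guarantee |
|---|---|---|---|
| Wang et al. (2023) | $L$-smooth | coordinate-wise affine | expectation |
| Li et al. (2023b) | Euclidean, $p<2$ | sub-Gaussian | probability |
| Hong & Lin (2024) | Euclidean, $p<2$ | affine, exponential moments | probability |
| Wang et al. (2024), scalar Adam | Euclidean, $p=1$ | affine | expectation |
| Zhang et al. (2025) | coordinate-wise, $p=1$ | coordinate-wise affine | expectation |
| Jin et al. (2026) | Euclidean, $p<2$ | second moments | probability |
| Theorem 1 | coordinate-wise, **any growth** | coordinate-wise affine | probability |
| Theorem 1, scalar Adam | $p=1$, **no bound along large gradients** | affine | probability |

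*Table 1: Analyses of Adam under relaxed assumptions. The exponent $p$ is the permitted growth of the curvature with the gradient.*

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ and call $x$ *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. Algorithms access $f$ only through a stochastic gradient oracle.

To treat several versions of Adam together, we partition the coordinates into $n$ blocks. For $u\in\mathbb R^d$, let $u_i$ be its $i$-th block, let $|u_i|$ be the Euclidean norm of that block, and put $\|u\|_\infty=\max_i|u_i|$. The main case, $n=d$, is the usual per-coordinate Adam. The case $n=1$ is scalar Adam.

The clipped vector $[u]_\tau$ has blocks $u_i\min\{1,\tau/|u_i|\}$. Clipping is a projection onto a convex set, so it is $1$-Lipschitz.

Let $\psi(v)=\sqrt{v+\zeta}+\lambda$, where $\zeta,\lambda\ge0$ and $\psi(0)>0$. The original denominator has $\zeta=0$, and that of Zhang et al. (2025) has $\lambda=0$. Like them, we omit bias correction.

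> **Algorithm 1: Adam** (RMSProp if $\beta_1=0$)
>
> Input: $x_1,\eta,\beta_1,\beta_2,\psi$, batch size $B$, cap $G\in(0,\infty]$. Set $m_0=0$ and $v_0=0$.
>
> For $t=1,\dots,T$:
> 1. Let $\hat g_t$ be the average of $B$ oracle calls at $x_t$, and let $g_t=[\hat g_t]_G$.
> 2. $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$.
> 3. $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)|g_{t,i}|^2$ for each $i$.
> 4. $x_{t+1,i}=x_{t,i}-\eta\,m_{t,i}/\psi(v_{t,i})$ for each $i$.
>
> Output one of $x_1,\dots,x_T$ uniformly at random.

With $G=\infty$ nothing is clipped. We write $\mathcal F_t=\sigma(\hat g_1,\dots,\hat g_{t-1})$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### 2.1 Technical Assumptions

**Assumption 1.** The function $f$ is continuously differentiable, and $f(x_1)-\inf f\le\Delta$.

**Assumption 2 (Affine noise variance).** Each oracle call at $x$ uses fresh randomness and returns an unbiased estimate $\hat g$ of $\nabla f(x)$ with
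$$\mathbb E|\hat g_i-\nabla_if(x)|^2\le\sigma_i(x)^2+D_1|\nabla_if(x)|^2,\qquad\sum_i\sigma_i(x)^2\le\sigma^2.$$

This includes bounded variance. It also includes the coordinate-wise condition of Zhang et al. (2025), with $\sigma^2=dD_0$.

**Assumption 3 (Lipschitz clipped gradient).** There are $\tau,L>0$ such that, for all $x,y$,
$$\big\|[\nabla f(x)]_\tau-[\nabla f(y)]_\tau\big\|\le L\|x-y\|.$$

If Assumption 3 holds for $\tau$, it holds for every smaller threshold with the same $L$. Algorithm 1 does not clip at $\tau$. The assumption covers three families.

*Smooth functions.* Every $L$-smooth function satisfies it, for every $\tau$ and every partition.

*Coordinate-wise smoothness with arbitrary growth.* Let $n=d$ and let $\ell$ be nondecreasing. Suppose that, for all $x$ and $i$,
$$\limsup_{y\to x}\frac{|\partial_if(y)-\partial_if(x)|}{\|y-x\|}\le\frac{\ell(|\partial_if(x)|)}{\sqrt d}.\tag{1}$$
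The condition of Zhang et al. (2025) implies (1) with $\ell(u)=L_0+\sqrt dL_1u$. The function $[\partial_if]_\tau$ is locally constant where $|\partial_if|>\tau$. Its pointwise Lipschitz constant is therefore at most $\ell(\tau)/\sqrt d$ everywhere, and hence so is its global Lipschitz constant. Thus Assumption 3 holds with $L=\ell(\tau)$, even if $\ell=\infty$ above $\tau$.

*Euclidean $(L_0,L_1)$-smoothness.* Let $n=1$ and $f\in C^2$. Where $\|\nabla f\|>\tau$, the Jacobian of $[\nabla f]_\tau$ is
$$\tau(I-oo^\top)\nabla^2f/\|\nabla f\|,\qquad o=\nabla f/\|\nabla f\|.$$
So $(L_0,L_1)$-smoothness gives $L=L_0+L_1\tau$. In this region the curvature $o^\top\nabla^2f\,o$ along the gradient plays no role and may be arbitrary.

### 2.2 Challenges and Insights

**Challenge 1: no descent inequality.** Noise makes Adam take uphill steps. Under Assumption 3, one such step can raise $f$ by an arbitrary amount.

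*Insight 1: follow a shadow.* Large partial derivatives have uncontrolled sizes but locally constant signs. We store the noise in a buffer and release it more slowly than the downhill drift. Subtracting the buffer from the iterates gives a sequence that moves only downhill in every steep block.

**Challenge 2: momentum depends on future gradients.** A later large gradient can cancel much of the effect of the current one by inflating $v_t$.

*Insight 2: a one-sided comparison.* In a steep block, we replace the total effect of a gradient by a pessimistic estimate that is known immediately. The remainder points downhill, so the shadow can follow it freely.

**Challenge 3: stalled blocks.** One large gradient can freeze a block for a long time.

*Insight 3: stalls are paid for by progress.* Adam forgets geometrically, so the length of a stall is logarithmic in the gradient that caused it. The same gradient also causes a long downhill move.

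## 3 Convergence Analysis of RMSProp and Adam

**Theorem 1 (Informal).** *Let Assumptions 1, 2 and 3 hold. Fix $\beta_1\in[0,1)$ and $0<\psi(0)\le\tau$. Take $1-\beta_2=\Theta(\epsilon^2)$, $\eta=\Theta(\epsilon^2)$ and $B=\Theta(1+D_1+\sigma^2/\tau^2)$. Suppose that either*

- *$G$ is a sufficiently large polynomial in $1/\epsilon$; or*
- *$G=\infty$ and $\|\nabla f(x)\|$ grows at most polynomially in $\|x\|$.*

*For small $\epsilon$, Algorithm 1 returns an $\epsilon$-stationary point with probability at least $0.99$ using*
$$BT=\mathcal O\!\left(\frac{\Delta L\,\big(\sigma^2+(1+D_1)\tau^2\big)}{\epsilon^4}\right)$$
*oracle calls. The constant depends only on $\beta_1$ and $\psi(0)/\tau$.*

For $\sigma>0$, we may decrease $\tau$ until $(1+D_1)\tau^2\le\sigma^2$ and take $\psi(0)=\tau$. The bound then becomes $\mathcal O(\Delta L\sigma^2\epsilon^{-4})$.

For a fixed number of blocks, the theorem is dimension-free and matches the lower bound of Arjevani et al. (2023). For $n=d$ the leading term is the same, but $\epsilon$ must be small relative to $d^{-1/2}$. Their instances lie outside that range, so we do not claim optimality in fixed dimension.

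The formal statement is Theorem 3 in Appendix A, and Appendices A–C contain the full proof.

*Proof sketch.* Rescale so that $\tau=L=1$, and put $\eta=1-\beta_2=\alpha$. Call a block *steep* if its gradient has norm at least $1/2$, and *flat* otherwise.

**Stage I: the shadow stays close.** Let $u_t$ be the point obtained by applying the entire future effect of each gradient immediately. Let $N_t$ be the martingale part of the pessimistic step. Define, block by block,
$$e_{t+1}=(1-\gamma_t)e_t+N_t,\qquad y_t=u_t-e_t.$$
The release rate $\gamma_t$ is the effective stepsize in flat blocks, and is proportional to the drift in steep blocks. Every block of $e_t$ remains $\tilde{\mathcal O}(\sqrt\alpha)$ with high probability (Lemma 4).

**Stage II: the shadow descends.** Steep blocks of $y_t$ move downhill, so replacing their gradients by clipped gradients only underestimates the decrease of $f$. Flat blocks obey the usual smoothness estimates. Hence
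$$f(y_t)-f(y_{t+1})\ge\frac{1-\beta_1}{64}\sum_i\pi_{t,i}-W_t,$$
where $\pi_{t,i}$ measures progress and $W_t$ is an error (Lemma 7). Summation bounds the expected total progress by $\mathcal O(\Delta+\alpha^2T)$.

**Stage III: stalls are rare.** A logarithmic potential bounds the number of stalled steps in terms of the progress and the noise (Lemma 5). At every other step, a gradient larger than $\epsilon$ forces progress at least $\alpha\epsilon^2/5$. Taking $\alpha\asymp\epsilon^2$ and $T\asymp\Delta/\alpha^2$ finishes the argument. ∎

## 4 A Dichotomy for General Growth Conditions

Let $n=d$ and $x_1=0$. Let $\ell,D:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and put $L_0=\ell(0)$ and $D_0=D(0)$. The class $\mathcal C(\ell,D,\Delta)$ consists of the objectives satisfying Assumption 1 and (1), with unbiased oracles such that
$$\operatorname{Var}(\hat g_i)\le D(|\partial_if(x)|).$$
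Consider the conditions
$$\text{(S)}\quad\int_0^\infty\frac{u}{\ell(u)}\,du=\infty,\qquad\qquad\text{(N)}\quad\sup_{u\ge1}\frac{D(u)}{u^2}<\infty.$$

**Theorem 2.** *Fix $d\ge1$.*

*(a) Suppose that (S) or (N) holds. For every $\Delta>0$ and $\beta_1\in[0,1)$, there are a batch size $B$ and $\epsilon_0>0$ with the following property. For each $\epsilon\le\epsilon_0$, one tuning of Algorithm 1 returns an $\epsilon$-stationary point with probability at least $0.9$ on every instance in $\mathcal C(\ell,D,\Delta)$, using at most*
$$C\,\Delta L_0\,dD_0\,\epsilon^{-4}$$
*oracle calls. The constant $C$ depends only on $\beta_1$. Under (S), one can take $G=\infty$.*

*(b) Suppose that neither holds, and let $\Delta\ge\Delta_0:=d^{3/2}\int_0^\infty u/\ell(u)\,du$. For every $\epsilon>0$ and every randomized algorithm with a finite budget of oracle calls, the infimum over $\mathcal C(\ell,D,\Delta)$ of the success probability is at most $2^{-d}$.*

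For $\ell(u)=L_0+L_1u^p$ and $D(u)=D_0+D_1u^q$ with positive coefficients, the complexity is as follows.

| | $q\le2$ | $q>2$ |
|---|---|---|
| $p\le2$ | $\mathcal O(\epsilon^{-4})$ by Adam | $\mathcal O(\epsilon^{-4})$ by Adam |
| $p>2$ | $\mathcal O(\epsilon^{-4})$ by Adam with a cap | infinite for $\Delta\ge\Delta_0$ |

The setting of Zhang et al. (2025) corresponds to $(p,q)=(1,2)$. Once the curvature is unrestricted, affine variance is necessary as well as sufficient.

*Proof sketch.* Under (N), part (a) follows from Theorem 1. Under (S), the gradient is bounded on sublevel sets. The shadow remains in such a set and the iterates remain near the shadow, so only a bounded range of $D$ matters. For (b), place the start on a very steep wall of bounded drop. Super-affine noise lets the uphill side imitate the downhill side. Appendix D gives the details. ∎

When (S) fails, Adam needs both the cap and the batch for a guarantee that is uniform over the class.

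**Proposition 1.** *Suppose that (S) fails, $d=1$ and $\Delta\ge\Delta_0$.*

*(a) Fix $\beta_1,\psi,\tau,L$. Take $G=\infty$, $1-\beta_2=\alpha$ and $\eta=\alpha\tau/L$, with $\alpha$ sufficiently small. For every $T$, there is a noiseless instance with $|f'(x_t)|\ge1$ for all $t\le T$.*

*(b) Suppose that $D(u)\ge D_1u^2$, $G<\infty$ and $B\le D_1/16$. For any other hyperparameters, there is an instance on which, with probability at least $2/3$, $|f'(x_t)|\ge G$ for all $t$.*

## 5 Comparison with Existing Works

The leading term in Zhang et al. (2025) depends polynomially on $L_1$ and $D_1$. Theorem 2 removes both from the leading term and allows any growth function. It also covers the original denominator. Their result is stronger in two respects: it needs no batch, and it bounds the expected gradient norm. We use their surrogate $\beta_2v_{t-1}$, which comes from Zaheer et al. (2018).

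Li et al. (2023b), Hong & Lin (2024) and Jin et al. (2026) allow Euclidean growth exponents below two. For exponents above one, their classes and ours are incomparable. The gradient bound on sublevel sets used under (S) is of the kind proved by Li et al. (2023a) and Tyurin (2025). Theorem 1 uses no such bound.

Lipschitz continuity of a transformed gradient appears in Oikonomidis et al. (2025b), for methods that apply that same transformation. Assumption 3 is a hard-clipping form of their idea. Our contribution is to show that it suffices for Adam, with affine noise and a constant batch size.

Auxiliary sequences with a noise buffer are familiar from perturbed iterate analysis and error feedback (Mania et al., 2017; Stich & Karimireddy, 2020). There, a smooth descent inequality is applied to the auxiliary sequence. Here, the release rates are chosen so that smoothness is never needed in steep blocks. The logarithmic potential follows Défossez et al. (2022).

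## 6 Conclusion

Under affine noise variance, RMSProp and Adam need only a Lipschitz clipped gradient to match the sample complexity of SGD on smooth objectives. Among coordinate-wise growth conditions, Adam succeeds whenever any stochastic gradient algorithm does. Our constants deteriorate as $\psi(0)/\tau\to0$, and removing this dependence at a fixed batch size remains open.

## A Formal Version of Theorem 1 and the Shadow Sequence

**Theorem 3.** *For every $\beta_1\in[0,1)$ and $\nu\in(0,1]$, there are $c,C_*>0$ with the following property. Let Assumptions 1, 2 and 3 hold. Let $0<\epsilon\le\tau$ and $\alpha\in(0,1)$, and choose*
$$\psi(0)=\nu\tau,\qquad1-\beta_2=\alpha,\qquad\eta=\frac{\alpha\tau}{L},\qquad G\ge\frac{\tau}{\sqrt\alpha},$$
$$B\ge\frac{2000}{1-\beta_1}\max\Big\{D_1,\frac{\sigma^2}{\tau^2}\Big\},\qquad T\ge\frac{\Delta L}{\alpha^2\tau^2}.$$
*Let $H\ge\tau$ satisfy $\min\{G,\|\nabla f(x)\|_\infty\}\le H$ whenever $\|x-x_1\|\le T\tau/L$. Put $\Lambda=\log\big(3nTH/(\alpha\tau)\big)$, and suppose that*
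$$\alpha\le c\,\min\Big\{\frac{\epsilon^2}{\tau^2},\ \frac1{n\Lambda^2},\ \frac1{\Lambda^6}\Big\}.\tag{2}$$
*Then each of the following events has probability at least $0.99$.*

*(a) The output is $\epsilon$-stationary.*

*(b) Every $x_t$ with $t\le T$ is within distance $C_*\sqrt{n\alpha}\,\Lambda\tau/L$ of a point $y_t$ with $f(y_t)-\inf f\le C_*\alpha^2T\tau^2/L$.*

To obtain Theorem 1, take $\alpha=c\epsilon^2/\tau^2$ and the smallest permitted $B$ and $T$. In both of its cases $\Lambda=\mathcal O(\log(1/\epsilon))$, so (2) holds for small $\epsilon$.

**Normalization.** Replace $f$ by $x\mapsto L\tau^{-2}f(\tau x/L)$ and rescale the parameters accordingly. We may then assume
$$\tau=L=1,\qquad\eta=\alpha,\qquad G\ge\alpha^{-1/2},\qquad\Delta\le\alpha^2T.$$
In Appendices A–C, $C$ denotes constants that depend only on $\beta_1$ and $\nu$. The constant $c$ is chosen last and is sufficiently small. For the analysis, we run the algorithm for all $t\ge1$.

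Write $\mu_t=\nabla f(x_t)$, $P(x)=[\nabla f(x)]_1$ and $\kappa=(1-\beta_1)/2000$. By the choice of $B$, there are $\mathcal F_t$-measurable numbers $s_{t,i}$ with
$$\mathbb E_t|\hat g_{t,i}-\mu_{t,i}|^2\le\kappa\big(s_{t,i}^2+|\mu_{t,i}|^2\big),\qquad\sum_is_{t,i}^2\le1.\tag{3}$$
For $v,w\ge0$ and $a\in[0,1]$, we have
$$\max\{\nu,\sqrt v\}\le\psi(v)\le1+\sqrt v,\qquad\psi(v+w)\le\psi(v)+\sqrt w,\qquad\psi(av)\ge\sqrt a\,\psi(v).\tag{4}$$

**The effect of one gradient.** We omit the indices $(t,i)$ when they are fixed. Define
$$V=\beta_2v_{t-1,i},\qquad F=\frac{\alpha g_{t,i}}{\psi(v_{t,i})},\qquad\omega=(1-\beta_1)\sum_{j\ge0}\beta_1^j\frac{\psi(v_{t,i})}{\psi(v_{t+j,i})}.$$
The vector $F$ is a nonnegative multiple of $\hat g$, and $|F|=k(|\hat g|)$, where
$$k(a)=\frac{\alpha\min\{a,G\}}{\psi(V+\alpha\min\{a,G\}^2)}.$$
The function $k$ is nondecreasing and at most $\sqrt\alpha$, and $k(a)/a$ is nonincreasing.

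**Flat and steep blocks.** Put
$$C_0=\frac{3840}{\nu(1-\beta_1)},\qquad\rho=72C_0\sqrt\alpha\,\Lambda.$$
By (2), $\rho\le1$. A pair $(t,i)$ is *flat* if $|\mu|<1/2$. In that case set
$$A=F,\qquad\gamma=\alpha/\psi(V),\qquad\pi=\gamma|\mu|^2.$$
Otherwise the pair is *steep*. Put $o=\mu/|\mu|$ and $\Gamma(h)=\langle o,h\rangle-|h|/4$. The function $\Gamma$ is positively homogeneous and superadditive, and $|\Gamma(h)|\le\frac54|h|$. Set
$$\chi=\min\Big\{\frac{1-\beta_1}{2}\Gamma(F),\ 3\Gamma(F)\Big\},\qquad A=\chi o,\qquad\gamma=\frac{\mathbb E_t\chi}{5\rho},\qquad\pi=k(|\mu|).$$
In both cases let $N=\mathbb E_tA-A$. Since $|A|\le4|F|$, we have $|N|\le8\sqrt\alpha$.

**The shadow.** Start from $e_1=0$ and $u_1=x_1$. Block by block, define
$$e_{t+1}=(1-\gamma_t)e_t+N_t,\qquad u_{t+1}=u_t-\omega_tF_t,\qquad y_t=u_t-e_t.$$
The step of the shadow is
$$h_t:=y_t-y_{t+1}=\omega_tF_t+N_t-\gamma_te_t.\tag{5}$$
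The variables $e_t,\gamma_t,\pi_t$ are $\mathcal F_t$-measurable. The points $u_t$ and $y_t$ depend on the future, and we use them only in pathwise inequalities.

Let $S$ be the first time at which $\|e_t\|_\infty>\rho$. Then $\{t<S\}\in\mathcal F_t$. Write
$$\mathcal S[X]=\mathbb E\sum_{t\le T,\ t<S}\ \sum_iX_{t,i},\qquad\Pi=\mathcal S[\pi],\qquad\mathcal R=\alpha^2T+\sqrt\alpha\,\Lambda^3\,\Pi.$$
Each $\pi$ is bounded, so $\Pi$ is finite. For a nonnegative, adapted, integrable process $X$ with $X_1=0$, telescoping gives
$$\mathcal S[\mathbb E_tX_{t+1}-X_t]\ge0.\tag{6}$$

## B Lemmas for Theorem 3

**Lemma 1 (Momentum).** *With $\theta=(1+\beta_1)/2$,*
$$1-\beta_1\le\omega\le\min\{2,1+C\alpha\},\qquad|x_{t+1,i}-x_{t,i}|\le2\sqrt\alpha,\qquad|x_{t,i}-u_{t,i}|\le2\sum_{r<t}\theta^{t-r}|F_{r,i}|.$$

*Proof.* Fix a block and put $w_{r,j}=(1-\beta_1)\beta_1^j\psi(v_r)/\psi(v_{r+j})$. Expanding the momentum gives
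$$x_t-x_{t+1}=\sum_{r\le t}w_{r,t-r}F_r,\qquad\omega_r=\sum_{j\ge0}w_{r,j},\qquad x_t-u_t=\sum_{r<t}F_r\sum_{j\ge t-r}w_{r,j}.$$
We have $w_{r,0}=1-\beta_1$. Since $v_{r+j}\ge\beta_2^jv_r$, (4) gives $w_{r,j}\le(1-\beta_1)(\beta_1/\sqrt{\beta_2})^j$. For small $c$, $\beta_1/\sqrt{\beta_2}\le\theta$. The claims follow by summing geometric series and using $(1-\beta_1)/(1-\theta)=2$. ∎

In particular, each step has length at most $2\sqrt{n\alpha}\le1$. The bound $H$ therefore applies at $x_1,\dots,x_T$.

**Lemma 2 (Flat blocks).** *For a flat pair, let $M=\mathbb E_t|\hat g|^2$, and define $z$ by $\omega F+N=\gamma(\mu+z)$. Then*
$$M\le\kappa s^2+2|\mu|^2\le1,\qquad\mathbb E_t|N|^2\le\mathbb E_t|F|^2\le\gamma^2M,\qquad\mathbb E_t|z|^2\le C\alpha M.$$

*Proof.* The first claim follows from (3), and the second from $|F|\le\gamma|\hat g|$. By (4) and $|\hat g-g|\le|\hat g|^2/G$,
$$|F-\gamma\hat g|\le\gamma|\hat g-g|+\gamma|g|\,\frac{\psi(V+\alpha|g|^2)-\psi(V)}{\psi(V+\alpha|g|^2)}\le\frac{2\gamma\sqrt\alpha}{\nu}|\hat g|^2.$$
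Since $\omega F+N=\mathbb E_tF+(\omega-1)F$, we obtain
$$|z|\le2\sqrt\alpha M/\nu+|\hat g|\,|\omega-1|.$$
It remains to show that $\mathbb E_{t+1}(\omega-1)^2\le C\alpha$.

Lemma 1 bounds the positive part of $\omega-1$. For the negative part, let $Y_j^2=\alpha\sum_{l=1}^j|g_{t+l,i}|^2$. By (4),
$$\psi(v_{t,i})/\psi(v_{t+j,i})\ge1-\min\{1,Y_j/\nu\}.$$
Jensen's inequality gives
$$(1-\omega)_+^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^j\min\{1,Y_j^2/\nu^2\}.$$
Put $j_0=1/(4\sqrt{n\alpha})$. For $l\le j_0$, Lemma 1 gives $\|x_{t+l}-x_t\|\le1/2$, so $|P_i(x_{t+l})|<1$. Hence $|\mu_{t+l,i}|<1$ and $\mathbb E_{t+l}|g_{t+l,i}|^2\le2$. It follows that
$$\mathbb E_{t+1}(1-\omega)_+^2\le\frac{2\alpha}{\nu^2(1-\beta_1)}+\beta_1^{j_0}.$$
By (2), $j_0\ge\Lambda/(4\sqrt c)$. For small $c$, this gives $\beta_1^{j_0}\le e^{-\Lambda}\le\alpha$. ∎

**Lemma 3 (Steep blocks).** *For a steep pair,*
$$\Gamma(\omega F-A)\ge0,\qquad\mathbb E_t\chi\ge\frac{1-\beta_1}{16}\pi,\qquad\mathbb E_t|F|^2\le3\pi^2,\qquad\mathbb E_t|N|^2\le48\pi^2.$$

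*Proof.* By superadditivity,
$$\Gamma(\omega F-A)\ge\omega\Gamma(F)-\chi-|\chi|/4.$$
If $\Gamma(F)\ge0$, the right side is $\big(\omega-\frac58(1-\beta_1)\big)\Gamma(F)$. Otherwise it is $(\omega-\frac94)\Gamma(F)$. Both are nonnegative by Lemma 1.

Let $\xi=|\hat g-\mu|/|\mu|$. By (3), $\mathbb E_t\xi^2\le5\kappa$. The monotonicity properties of $k$ give $|F|\le(1+\xi)\pi$. Together with $|A|\le4|F|$, this proves the last two claims.

If $\xi\le1/2$, the angle between $F$ and $o$ is at most $30^\circ$, and $|F|\ge\pi/2$. Thus $\Gamma(F)\ge\pi/4$ and $\chi\ge(1-\beta_1)\pi/8$. If $\xi>1/2$, then
$$\chi\ge-\tfrac{15}4(1+\xi)\pi\ge-\tfrac{45}2\xi^2\pi.$$
In both cases $\chi\ge\big(\frac{1-\beta_1}8-23\xi^2\big)\pi$. Take expectations and use $115\kappa\le(1-\beta_1)/16$. ∎

It follows that $0<\gamma\le1$ for every pair. Indeed, $\gamma\le\alpha/\nu$ for flat pairs, and $\gamma\le4\sqrt\alpha/(5\rho)$ for steep pairs.

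**Lemma 4 (The buffer stays small).** $\mathbb P(S\le T)\le\alpha$.

*Proof.* Every pair satisfies
$$\mathbb E_t|N|^2\le C_0\sqrt\alpha\,\rho\gamma.\tag{7}$$
For flat pairs, use $\gamma^2M\le\alpha\gamma/\nu$. For steep pairs, use $\pi\le\sqrt\alpha$ and $\pi\le80\rho\gamma/(1-\beta_1)$.

Fix a block and put $Z_t=|e_{t,i}|^2$. For $t<S$,
$$Z_{t+1}\le(1-\gamma)Z_t+X,\qquad X=2(1-\gamma)\langle e,N\rangle+|N|^2.$$
Here $|X|\le3\rho|N|$ and $\mathbb E_tX=\mathbb E_t|N|^2$. Let $a=1/(36C_0\rho\sqrt\alpha)$, so that $|aX|\le1$ and $a\rho^2=2\Lambda$. By (7),
$$\mathbb E_t\exp(aX)\le\exp\big(a\,\mathbb E_tX+a^2\,\mathbb E_tX^2\big)\le\exp(\gamma a\rho^2/2)=\exp(\gamma\Lambda).$$
Convexity then gives
$$\mathbb E_t\exp(aZ_{t+1})\le\exp\big((1-\gamma)aZ_t+\gamma\Lambda\big)\le\exp(aZ_t)+\exp(\Lambda).$$
Thus $\mathbb E\exp(aZ_{S\wedge T})\le T\exp(\Lambda)$. Markov's inequality and a union bound over blocks give $\mathbb P(S\le T)\le nT\exp(-\Lambda)\le\alpha$. ∎

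Call a pair *stalled* if $v_{t-1,i}>1$, and let $I$ be the indicator of this event. If $I=0$, then $\psi(V)\le2$ and $k(1/2)\ge\alpha/5$. With Lemma 3 and $\rho\le1$, this shows that
$$I=0\quad\Longrightarrow\quad\gamma\ge\alpha/C\quad\text{and}\quad\pi\ge\frac\alpha5\min\{|\mu|^2,1\}.\tag{8}$$

**Lemma 5 (Stalls).** $\mathcal S[I]\le2\kappa T+12\Lambda\alpha^{-3/2}\Pi$.

*Proof.* Let $\Psi(v)=\log(1+v)$ and $J=\log\big(1+\alpha|g|^2/(1+V)\big)$. Then
$$\Psi(v_{t,i})=\Psi(V)+J,\qquad\Psi(V)\le\Psi(v_{t-1,i})-\frac\alpha2I.\tag{9}$$
For a flat pair, Lemma 2 and $\psi(V)\le2(1+V)$ give
$$\mathbb E_tJ\le\frac{\alpha M}{1+V}\le\min\{2\gamma M,\ \alpha\kappa s^2+4\pi\}.\tag{10}$$

For a steep pair with $t\le T$, let $a=\min\{|\mu|,G\}$ and $w=a\sqrt{\alpha/(1+V)}$. Both are at most $H$. Since $\mathbb E_t|g|^2\le2a^2$, Jensen's inequality gives
$$\mathbb E_tJ\le\log(1+2w^2)\le2\Lambda\min\{w,1\}.$$
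By (4), $\pi\ge\sqrt\alpha\,w/(2+w)\ge\sqrt\alpha\min\{w,1\}/3$. Therefore
$$\mathbb E_tJ\le6\Lambda\pi/\sqrt\alpha.\tag{11}$$
Applying (6) to $X_t=\Psi(v_{t-1,i})$ gives $\frac\alpha2\mathcal S[I]\le\mathcal S[J]$. Insert (10) and (11). ∎

**Lemma 6 (Error terms).** *Put $z=0$ on steep pairs. Each of*
$$\mathcal S[|F|^2],\qquad\mathcal S[|N|^2],\qquad\mathcal S[\gamma|z|^2],\qquad\mathcal S[\gamma|e|^2],\qquad\alpha\,\mathcal S[|e|^2]$$
*is at most $C\mathcal R$.*

*Proof.* On flat pairs,
$$\alpha\gamma M\le\alpha^2s^2/\nu+2\alpha\pi.\tag{12}$$
On steep pairs, $\pi^2\le\sqrt\alpha\,\pi$. Lemmas 2 and 3 now give the first three bounds. The fourth follows from (6) and
$$\mathbb E_t|e_{t+1,i}|^2\le(1-\gamma)|e|^2+\mathbb E_t|N|^2.$$

By (8), the last bound reduces to bounding $\alpha\mathcal S[I|e|^2]$. Apply (6) to $X_t=\Psi(v_{t-1,i})|e_{t,i}|^2$. Using (9), the preceding display, and $|e_{t+1,i}|^2\le2|e|^2+128\alpha$, we get
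$$\frac\alpha2\,\mathcal S[I|e|^2]\le\mathcal S\Big[\Psi(V)\,\mathbb E_t|N|^2+(2|e|^2+128\alpha)\,\mathbb E_tJ\Big].\tag{13}$$

On flat pairs, $\Psi(V)\le\sqrt V\le\psi(V)$, so $\Psi(V)\gamma\le\alpha$. By Lemma 2 and (10), the summand in (13) is at most $4\gamma|e|^2+257\alpha\gamma M$. By (12) and the fourth bound, these terms sum to at most $C\mathcal R$.

On steep pairs, $\pi\le\sqrt\alpha$ and $\pi\sqrt V\le\alpha H$. Moreover,
$$\Psi(V)\le2\log H+\log(1+V/H^2)\le2\Lambda+\sqrt V/H.$$
Hence $\Psi(V)\pi\le3\Lambda\sqrt\alpha$. By Lemma 3, (11) and $|e|\le\rho$, the summand in (13) is at most
$$144\Lambda\sqrt\alpha\,\pi+780\rho^2\Lambda\pi/\sqrt\alpha\le C\sqrt\alpha\,\Lambda^3\pi.$$
These terms also sum to at most $C\mathcal R$. ∎

**Lemma 7 (Descent of the shadow).** *There are random variables $W_t\ge0$ with $\mathbb E\sum_{t\le T,\,t<S}W_t\le C\mathcal R$ such that, whenever $t<S$,*
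$$\|x_t-y_t\|\le C\sqrt n\,\rho,\qquad f(y_t)-f(y_{t+1})\ge\frac{1-\beta_1}{64}\sum_i\pi_{t,i}-W_t.$$

*Proof.* Let $y$ lie on the segment from $y_t$ to $y_{t+1}$. By (5),
$$|y_i-x_{t,i}|\le\delta_{t,i}:=|x_{t,i}-u_{t,i}|+2|e|+2|F|+|N|.$$
Lemma 1 gives $\delta_{t,i}\le C\rho$, which proves the first claim. By Assumption 3 and (2),
$$\|P(y)-P(x_t)\|\le\|\delta_t\|\le1/8.\tag{14}$$
Lemma 1 and Cauchy–Schwarz give $\mathcal S[|x-u|^2]\le C\mathcal S[|F|^2]$. Lemma 6 therefore implies $\alpha\mathcal S[\delta^2]\le C\mathcal R$.

*Steep blocks.* Write (5) as
$$h=(\omega F-A)+(\mathbb E_t\chi)\,o-\gamma e.$$
By superadditivity and Lemma 3,
$$\Gamma(h)\ge\tfrac34\mathbb E_t\chi-\tfrac54\gamma\rho=\tfrac12\mathbb E_t\chi\ge\frac{1-\beta_1}{32}\pi.$$
We have $P_i(x_t)=ao$ for some $a\in[1/2,1]$. By (14),
$$\langle P_i(y),h\rangle\ge a\langle o,h\rangle-|h|/8\ge a\,\Gamma(h)\ge\frac{1-\beta_1}{64}\pi.$$
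The vector $\nabla_if(y)$ equals $P_i(y)$ times a factor that is at least $1$. The same lower bound therefore holds for $\langle\nabla_if(y),h\rangle$, however large that factor is.

*Flat blocks.* By (14), $|P_i(y)|<1$. Thus $\nabla_if(y)=\mu+b_i$, where $b=P(y)-P(x_t)$. Also $h=\gamma(\mu+z-e)$. Young's inequality gives
$$\langle\nabla_if(y),h\rangle\ge\tfrac12\pi-2\gamma|b_i|^2-4\gamma(|z|^2+|e|^2).$$

Sum over blocks, use $\gamma\le\alpha/\nu$ on flat blocks, and integrate along the segment. This proves the descent inequality with$$W_t=\frac{2\alpha}\nu\|\delta_t\|^2+4\sum_i\gamma_{t,i}\big(|z_{t,i}|^2+|e_{t,i}|^2\big).$$
The bound on its expected sum follows from Lemma 6. ∎

## C Proof of Theorem 3

Sum Lemma 7 over $t\le T$ with $t<S$. Since $y_1=x_1$, the function values telescope to at most $\Delta$ on every path. Taking expectations gives
$$\frac{1-\beta_1}{64}\Pi\le\Delta+C\alpha^2T+C\sqrt\alpha\,\Lambda^3\Pi.$$
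By (2), $\sqrt\alpha\Lambda^3\le\sqrt c$, so the last term can be absorbed on the left. Since $\Delta\le\alpha^2T$,
$$\Pi\le C\alpha^2T,\qquad\mathcal R\le C\alpha^2T.\tag{15}$$

Suppose that no block is stalled at time $t$ and that $\|\mu_t\|>\epsilon$. Then (8) and $\epsilon\le1$ give $\sum_i\pi_{t,i}\ge\alpha\epsilon^2/5$. By Lemma 4, Lemma 5 and (15), the output fails to be $\epsilon$-stationary with probability at most
$$\mathbb P(S\le T)+\frac{\mathcal S[I]}T+\frac{5\Pi}{\alpha\epsilon^2T}\le\alpha+2\kappa+C\Lambda\sqrt\alpha+\frac{C\alpha}{\epsilon^2}.$$
Since $2\kappa\le0.001$, this is at most $0.01$ for small $c$. This proves (a).

On $\{S>T\}$, Lemma 7 gives, for every $t\le T$,
$$\|x_t-y_t\|\le C\sqrt{n\alpha}\,\Lambda,\qquad f(y_t)-\inf f\le\Delta+\sum_{r\le T,\,r<S}W_r.$$
Part (b) follows from Markov's inequality, (15) and Lemma 4. ∎

## D Proof of Theorem 2

### D.1 Part (a) under (N)

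By continuity, $D_0>0$ and (N), there is a finite $D_1$ such that
$$D(u)\le2D_0+D_1u^2\tag{16}$$
for all $u\ge0$. Put $\sigma^2=2dD_0$ and $L=2L_0$. Choose $\tau>0$ with $\ell(\tau)\le L$ and $(1+D_1)\tau^2\le\sigma^2$. Then Assumptions 1–3 hold.

Apply Theorem 3 with $\nu=1$ and
$$\alpha=\frac{c\epsilon^2}{\tau^2},\qquad B=\Big\lceil\frac{2000\sigma^2}{(1-\beta_1)\tau^2}\Big\rceil,\qquad T=\Big\lceil\frac{\Delta L}{\alpha^2\tau^2}\Big\rceil,\qquad G=H=\frac{T\tau}{\sqrt\alpha}.\tag{17}$$
Here $\Lambda=\mathcal O(\log(1/\epsilon))$, uniformly over the class. For small $\epsilon$, condition (2) holds and $T\le2\Delta L/(\alpha\tau)^2$. Hence $BT\le C\Delta L_0dD_0\epsilon^{-4}$.

### D.2 Part (a) under (S)

We first show that, for all $y$ and $i$,
$$\int_0^{|\partial_if(y)|}\frac u{\ell(u)}\,du\le f(y)-\inf f.\tag{18}$$
Move downhill from $y$ along coordinate $i$, and let $w(r)$ be the rate of decrease of $f$ after distance $r$. By (1), $w$ is locally Lipschitz and $|w'|\le\ell(|w|)$ almost everywhere. Let $0<a<w(0)$. Since $f$ is bounded below, $w$ first reaches $a$ at some finite $r_*$. Therefore
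$$f(y)-\inf f\ge\int_0^{r_*}w\,dr\ge\int_0^{r_*}\frac{-w\,w'}{\ell(w)}\,dr=\int_a^{w(0)}\frac u{\ell(u)}\,du.$$
Letting $a\to0$ proves (18).

By (S), there is an $H_0$, independent of the instance, such that
$$f(y)-\inf f\le2C_*\Delta\quad\Longrightarrow\quad\|\nabla f(y)\|_\infty\le H_0.$$
Choose $D_1$ so that (16) holds on $[0,H_0+1]$. Modify the oracle to return the exact gradient wherever $\|\nabla f\|_\infty>H_0+1$. The modified oracle satisfies Assumption 2. Choose the parameters as in (17).

By Theorem 3(b), with probability at least $0.99$, every iterate is within $\mathcal O(\epsilon\log(1/\epsilon))$ of a point where $\|\nabla f\|_\infty\le H_0$. The map $[\nabla f]_{H_0+1}$ is $\ell(H_0+1)$-Lipschitz. For small $\epsilon$, every iterate therefore has $\|\nabla f\|_\infty<H_0+1$, and the modification is never used.

By Markov's inequality, the probability that the cap is ever active at such an iterate is at most
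$$dT\,\frac{(H_0+1)^2+D(H_0+1)}{G^2},$$
which tends to zero with $\epsilon$. With probability at least $0.98$, the run thus coincides with the run that uses the true oracle and $G=\infty$. Theorem 3(a) completes the proof.

### D.3 Part (b)

For $H>0$, define a continuous profile $w_H:\mathbb R\to[0,H]$ as follows. It equals $H$ on $(-\infty,0]$. It then solves $w_H'=-\ell(w_H)/\sqrt d$ until it reaches zero, and remains zero afterwards. For $b\in\{-1,1\}^d$, let
$$f_b(x)=-\sum_{i=1}^d\int_0^{b_ix_i}w_H(r)\,dr.\tag{19}$$
This function satisfies (1), and
$$f_b(0)-\inf f_b=d^{3/2}\int_0^H\frac{u}{\ell(u)}\,du\le\Delta_0.$$

Since (N) fails, we can choose $H>\epsilon$ so that $p_H=4H^2/D(H)$ is arbitrarily small. Define a vector field that does not depend on $b$ by
$$a_i(x)=-\operatorname{sign}(x_i)\,w_H(|x_i|),\qquad\operatorname{sign}(0)=0.$$
The oracle returns $a(x)$ with probability $1-p_H$. Otherwise it returns $a(x)+(\nabla f_b(x)-a(x))/p_H$. It is unbiased.

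If $b_ix_i>0$, then $a_i(x)=\partial_if_b(x)$, and coordinate $i$ is noiseless. Otherwise $|\partial_if_b(x)|=H$, and the variance of coordinate $i$ is at most $4H^2/p_H=D(H)$. So the instance belongs to $\mathcal C(\ell,D,\Delta)$.

Draw $b$ uniformly, and consider an algorithm that makes at most $Q$ calls. Except with probability at most $Qp_H$, its run coincides with a run in which every answer is $a(x)$. The output of that run is independent of $b$. An $\epsilon$-stationary point must satisfy $b_ix_i>0$ for every $i$. The average success probability is therefore at most $2^{-d}+Qp_H$. Let $p_H\to0$. ∎

## E Proof of Proposition 1

Use (19) with $d=1$ and $b=1$, so that $f'=-w_H$.

**(a)** Let $H\ge2$ and $r_0=\int_1^2du/\ell(u)$. Then $w_H\ge1$ on $[0,r_0]$.

With exact gradients, the iterates are nondecreasing, and $x_2\ge r_1$ for some $r_1>0$ independent of $H$. Since (S) fails, $\int_1^\infty du/\ell(u)<\infty$, so $w_H(r_1)$ is bounded uniformly in $H$. Thus $|g_t|$ is bounded uniformly in $H$ for $t\ge2$. On the other hand, $\psi(v_t)\ge H\sqrt{\alpha\beta_2^T}$ for $t\le T$.

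As $H\to\infty$, the expansion in the proof of Lemma 1 gives
$$x_t\le2\eta\sum_{r<t}\frac{|g_r|}{\psi(v_r)}\le\frac{2\eta}{\sqrt\alpha}+o(1)=\frac{2\sqrt\alpha\,\tau}L+o(1).$$
For small $\alpha$ and large $H$, this is less than $r_0$.

**(b)** Take $H\ge G$ and $a=4/D_1$. For $x>0$, let the oracle be exact. For $x\le0$, let it return $H$ with probability $1-a$, and $-(2/a-1)H$ otherwise. Its mean there is $-H$, and its variance is at most $D_1H^2$.

Since $aB\le1/4$, the batch average equals $H$ with probability at least $3/4$, and is otherwise at most $-7H$. While the iterates are nonpositive, the $g_t$ are therefore independent signs multiplied by $G$, each positive with probability at least $3/4$. With probability at least $2/3$, all partial sums of such a sequence are nonnegative.

During this time $v_t$ is deterministic and nondecreasing, and
$$x_{t+1}=-\sum_{r\le t}c_{r,t}\,g_r,\qquad c_{r,t}=\eta(1-\beta_1)\sum_{j=0}^{t-r}\frac{\beta_1^j}{\psi(v_{r+j})}.$$
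The weights $c_{r,t}$ are positive and nonincreasing in $r$. On the event above, summation by parts and induction give $x_t\le0$ for all $t$. Hence $|f'(x_t)|=H\ge G$ for all $t$. ∎
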